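# CHOOSING WHAT TO RETRAIN: ROUND TRADE-OFFS FOR SPARSE RIDGE RETRAINING ARCHIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A retraining archive holds models retrained after a few deletions and is used to predict all the others. For ridge regression with $M$ deletable groups and deleted curvature of rank $r$, uniformly sampled archives face two known barriers. Their size is exponential in $r$, and they amplify errors by roughly $M^{(r+1)/2}$. We determine how far these barriers fall when requests are chosen in $k$ adaptive rounds. Fix the rank, a conditioning bound $\kappa\ge2$, and $\gamma>0$. For archive sizes $M^{1+\gamma}\le n\le2^M$, worst-case archive error $\eta$, and label scale $B$, the minimax error over all deletions is, up to constant factors,
$$\min\Big\{B,\ \eta\,(M/\log n)^{\frac12\lceil (r+1)/k\rceil}\Big\}.$$
Archives of polynomial size therefore need exactly $r+1$ rounds to reach amplification $O(\sqrt M)$. For noiseless archives with $M>r$, the optimal size is $2^{r/k}$ up to a factor $O(kMr)$. With unlimited rounds it lies between $(M-r)(r+1)/2$ and $M(r+1)$. Every lower bound is realized by ridge records fixed before acquisition. The upper bounds count retrainings and do not restrict computation.

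## 1 INTRODUCTION

Exact unlearning asks for the model that training would have produced without certain records (Cao & Yang, 2015; Bourtoule et al., 2021). Anonymous (2026) showed that, for ridge regression, a small archive of retrained models can determine all $2^M$ such targets. When requests are uniform and the deleted curvature has rank $r$, they prove that $O(2^rMr^2)$ exact models suffice and $\Omega(2^r(M-r))$ are necessary. At fixed rank, they place the amplification of archive errors between orders $(M/\log n)^{(r+1)/2}$ and $M^{(r+1)/2}$.

Both lower bounds rely on uniform requests. In the acquisition example, one deletes a few known gate groups and reads off the hidden parameters. In the precision example, one request separates the two instances. These examples say nothing about an archive builder who chooses what to retrain. Retraining jobs run in parallel, so the natural resource is the number of *rounds* in which the builder can inspect results and submit new jobs. This raises two questions:

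**Q1 (Acquisition):** *How much of the factor $2^r$ survives $k$ rounds of chosen requests?*

**Q2 (Precision):** *How much of the amplification $M^{(r+1)/2}$ survives?*

In both cases, $k$ rounds take essentially a $k$-th root, and no strategy does better. Our contributions are as follows:

- **Acquisition complexity (Q1).** For $M>r$, every $k$-round strategy needs $\Omega(2^{r/k})$ exact models, and $O(kMr\,2^{r/k})$ suffice. With unlimited rounds and $M\ge2r$, the answer is $\Theta(Mr)$ (Theorem 5.1).
- **Precision requirements (Q2).** At fixed $r$ and $\kappa\ge2$, and for $M^{1+\gamma}\le n\le2^M$, we find the minimax error under worst-case bounded noise up to a constant, for every $k$ and every noise level (Theorem 5.2). In this range, the case $k=1$ closes the logarithmic gap above and shows that no nonadaptive design beats uniform sampling by more than a constant.
- **Growing rank.** With unlimited rounds, $2\le r\le M/2$, fixed $\kappa\ge2$, and about $Mr\log(MB/\eta)$ models, the optimal amplification is $\sqrt{Mr}$ up to logarithms in $M$ and $B/\eta$ (Theorem 5.3).

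## 2 RELATED WORK

**Retraining archives and ridge probing.** The closest work is Anonymous (2026). We use its instance classes, its rational representation of responses, and its idea of controlling a polynomial residual with an $\epsilon$-net. Our hard instances extend its path constructions by placing independent hidden information on each edge. Datamodels also predict retraining from random subsets (Ilyas et al., 2022). Quan & Montana (2026) identify ridge statistics by injecting changes that the prober knows. In our setting, the change caused by a request is itself unknown.

**Uniform recovery on the cube.** For general polynomials of fixed degree under subgaussian noise, nonadaptive designs are already optimal (van Doornmalen et al., 2026). Weinberger (2026) finds sampling thresholds for known polynomial subspaces. For linear models, amplification of bounded errors by the square root of the dimension is well understood (Lattimore et al., 2020), and the factor $\sqrt{\log(n/M)}$ appears in the geometry of random polytopes (Litvak et al., 2005).

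**Limited adaptivity.** Chains of hidden directions go back to Nemirovski (1994) and resemble the staircase functions of Abbe et al. (2023). Canonne & Gur (2018) prove a round hierarchy in property testing. Our exact algorithm combines span-based certification (Li et al., 2008) with resampling of unresolved points (Clarkson, 1995; Kane et al., 2017). The upper bound in Theorem 5.3 adapts the determinant argument for eluder dimension (Russo & Van Roy, 2013). The main new argument is the $k$-round precision upper bound. It uses barycentric spanners (Awerbuch & Kleinberg, 2008) and a coordinate-fixing lemma in the spirit of polynomial regularity (Diakonikolas et al., 2010).

## 3 PROBLEM FORMULATION

### 3.1 Ridge instances and deletion masks

An instance consists of $N$ records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, a regularizer $\lambda>0$, and disjoint nonempty groups $G_1,\dots,G_M$ of records. The remaining records form an undeletable background. Put
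$$H=\lambda I+\sum_ix_ix_i^\top,\qquad H_j=\sum_{i\in G_j}x_ix_i^\top,\qquad b_j=\sum_{i\in G_j}y_ix_i .$$
The original model is $\theta_0=H^{-1}\sum_iy_ix_i$. Set $a_j=H_j\theta_0-b_j$. A *mask* $z\in\{0,1\}^M$ deletes the groups with $z_j=1$. The retrained model is $\theta(z)=\theta_0+t(z)$, where the *response* $t(z)$ solves
$$R(z)t(z)=a(z),\qquad R(z)=H-\sum_jz_jH_j,\qquad a(z)=\sum_jz_ja_j. \tag{1}$$
The analysis also uses Eq. (1) for real $z\in[0,1]^M$, where still $R(z)\succeq\lambda I$. Only Boolean masks can be requested.

The class $\mathcal C_{M,r}$ requires $\operatorname{rank}\sum_jH_j\le r$. The robust class $\mathcal C_{M,r,\kappa,B}$ also requires $H\preceq\kappa\lambda I$ and $\sum_iy_i^2\le\lambda B^2$, which gives $\|\theta(z)\|\le B$. Throughout, $r\ge1$ and $q=r+1$.

### 3.2 Archives acquired in rounds

**Definition 3.1 ($k$-round processor).** A processor is a randomized Borel rule. It receives $\theta_0$, the class parameters, $d,N,\lambda$, and an error level $\eta\ge0$. In each of $k$ rounds it chooses a batch of masks based on earlier reports. For each mask $z$ in the batch, it then receives a vector within Euclidean distance $\eta$ of $\theta(z)$. It makes at most $n$ requests in total and outputs $\widehat\theta(z)$ for every mask. We write $k=\infty$ for unlimited rounds.

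The instance is fixed in advance. Errors may depend on the instance, the history, and the whole current batch. One round of independent uniform masks is the model of Anonymous (2026).

### 3.3 Q1: Acquisition complexity

**Definition 3.2.** Let $n_k^\star(M,r)$ be the least $n$ for which a $k$-round processor with $\eta=0$ recovers all targets exactly, with probability at least $3/4$, on every instance in $\mathcal C_{M,r}$.

### 3.4 Q2: Precision requirements

**Definition 3.3.** Let $\mathcal R_k(n,\eta)$ be the infimum of $\epsilon$ for which a $k$-round processor achieves $\max_z\|\widehat\theta(z)-\theta(z)\|\le\epsilon$, with probability at least $3/4$, for every instance in $\mathcal C_{M,r,\kappa,B}$ and every error rule.

## 4 MAIN INTUITION

**Step 1: Recognize informative requests.** Define the *statistic map* $\Lambda z=(\sum_jz_jH_j,\sum_jz_ja_j)$ and put $D(z)=\det R(z)/\det H$. The following structure is due to Anonymous (2026, Lemmas 4.1 and A.1).

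**Lemma 4.1 (Rational responses).** *In $\mathcal C_{M,r}$, the responses span at most $r$ dimensions, and $\Lambda$ has rank at most $r(r+3)/2$. On $[0,1]^M$, both $D$ and $Dt$ are polynomials of degree at most $r$ in $\Lambda z$, and $0<D\le1$. In the robust class, $D\ge\kappa^{-r}$.*

Give each mask the feature $\phi(z)=(1,z)\otimes(1,t(z))$. For an exact archive, let $W$ be the span of $\phi(0)$ and the archived features. Call $z$ *certified* if $(1,z)\otimes(1,x)\in W$ for some $x\in\mathbb R^d$. The processor can test this without knowing $t(z)$.

**Lemma 4.2 (Self-certification).** *Any such $x$ equals $t(z)$, so $z$ is certified exactly when $\phi(z)\in W$. All features together span at most $Mq+1$ dimensions. If some mask is uncertified, then at least a $2^{-q}$ fraction are.*

Thus the processor can tell in advance which requests will give new information.

**Step 2: Hide information along a path.** Ridge responses can contain the successive products $\ell_1,\ \ell_1\ell_2,\ \dots,\ \ell_1\cdots\ell_q$ of $q$ hidden linear forms. A form that has not been learned has size about $M^{-1/2}$ on every requested mask. Noise of size $M^{-m/2}$ therefore hides any product with $m$ unlearned factors. Each round reveals at most $m-1$ new forms, so recovery fails if $k(m-1)<q$.

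**Step 3: Gain $m$ degrees per round.** Sampling near a point reveals $m$ derivatives of the response there, with error about $\eta M^{m/2}$. Suppose a fitted instance has the correct Taylor terms through degree $j$. Along directions in the kernel of its statistic map, the next $m$ true terms are then nearly polynomials of degree $m$. The other directions are spanned by a bounded number of known vectors, and the next round samples there. Once degree $q$ is reached, Eq. (1) controls every target.

The obstacle is that Boolean data do not determine derivatives, since $z_j^2-z_j$ vanishes on every mask. We show that fixing a bounded set of coordinates removes this ambiguity. The processor does not need to know the set.

## 5 THEORETICAL ANALYSIS AND ALGORITHM DESIGN

### 5.1 Acquisition complexity

**Theorem 5.1 (Exact acquisition in $k$ rounds).** *For $M>r\ge1$ and finite $k\ge1$,*
$$\max\Big\{\tfrac1{16}\big(2^r(M-r)\big)^{1/k},\ \tfrac12(M-r)q\Big\}\ \le\ n_k^\star(M,r)\ \le\ kMq\,2^{(r+3)/k}. \tag{2}$$
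*Moreover, $\frac12(M-r)q\le n_\infty^\star(M,r)\le Mq$. The last bound is attained by a deterministic processor that never fails.*

For example, when $M=2r$, archives of size polynomial in $r$ exist if and only if $k=\Omega(r/\log r)$. Appendix A gives the proof.

**Acquisition lower bound.** A secret bit decides whether each gate on a path opens when its group is deleted or when it is retained. A batch of $n$ requests uncovers only about $\log_2n$ further bits. Recovery needs $M-r$ requests that open the whole path. A separate dimension count gives the second term.

### 5.2 Precision requirements

**Theorem 5.2 (Precision in $k$ rounds).** *Let $r,k\ge1$, $\kappa\ge2$, $M\ge q$, and $m=\lceil q/k\rceil$, with $m=1$ for $k=\infty$. For all $n\ge1$ and $B,\eta\ge0$,*
$$\mathcal R_k(n,\eta)\ \ge\ (24q)^{-q}\min\Big\{B,\ \eta\Big(\frac{M}{4q\log(16qn)}\Big)^{m/2}\Big\}. \tag{3}$$
*There is a constant $C=C(r,\kappa)$ such that, whenever $CM\le n\le2^M$,*
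$$\mathcal R_k(n,\eta)\ \le\ C\min\Big\{B,\ \eta\Big(\frac{M}{\log(n/M)}\Big)^{m/2}\Big\}. \tag{4}$$

At fixed $r,\kappa$ and $\gamma>0$, the bounds match up to a constant once $n\ge M^{1+\gamma}$. A linear-size archive already attains the optimal power of $M$, and no polynomial enlargement lowers that power. At rank five, for instance, the exponents for $k=1,\dots,6$ are $3,\ \frac32,\ 1,\ 1,\ 1,\ \frac12$. Appendices B.1–B.5 give the proof.

The constant $C$ grows rapidly with $r$. With unlimited rounds, the dependence on rank becomes polynomial.

**Theorem 5.3 (Unlimited rounds).** *There are universal constants $c,C>0$ with the following properties. If $0<\eta\le B$ and $n=\lceil CMr\log(2MB/\eta)\rceil$, then*
$$\mathcal R_\infty(n,\eta)\le4\kappa\eta\sqrt n .$$
*If $\kappa\ge2$ and $2\le r\le M/2$, then for every $n\ge1$,*
$$\mathcal R_\infty(n,\eta)\ge c\min\big\{B,\ \eta\sqrt{Mr}/\log(32n)\big\}.$$

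The proof is in Appendix B.6.

### 5.3 Recovery algorithms

**Exact archives.** In each round, request $\lfloor Mq\,2^{(r+3)/k}\rfloor$ independent uniform masks from the uncertified set, stopping if that set is empty. With unlimited rounds, request one uncertified mask at a time. Answer certified masks by Lemma 4.2 and all others by $\theta_0$.

**Noisy archives in $k$ rounds.** A *candidate* is an instance in the robust class that has the given public parameters and $\theta_0$ and is within $\eta$ of every report so far. The true instance is always a candidate. Since $m=1$ for all $k\ge q$, we may assume $k\le q$. Set
$$p=r(r+3)/2,\qquad h=(k+1)pq,\qquad \nu=2p(h+1).$$
Start with an empty list of vectors. In round $s$:

1. From the current list $(v_i)$, form all *centers* $c=\frac12\mathbf 1+\sum_i\gamma_iv_i$ with $\gamma_i\in\frac1{8q\nu}\{0,1,\dots,q\}$.
2. For each center, request $\lfloor n/(k(q+1)^\nu)\rfloor$ independent masks from $\mu_c$, the product distribution with mean $c$.
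3. Select a candidate $f_s$. Replace the list by the spanner of its statistic map given by Lemma B.2. This list has at most $\nu$ vectors, all in $[-1,1]^M$.

Output the retrained models of $f_k$. For $k=1$ the requests are uniform.

**Noisy archives in unlimited rounds.** Repeatedly request a mask at which the responses of the current candidates have the largest diameter. At the end, output the models of any candidate.

## 6 CONCLUSION

For ridge regression with low-rank deleted curvature, the number of rounds governs both barriers of passive retraining archives. In $k$ rounds, the factor $2^r$ becomes $2^{r/k}$ up to polynomial factors. At fixed rank and conditioning, the amplification exponent $(r+1)/2$ becomes exactly $\lceil(r+1)/k\rceil/2$. We leave open the polynomial gap in Eq. (2), the rank dependence of the constant in Eq. (4), and the computational cost of selecting requests and candidates.

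## A EXACT RECOVERY: CERTIFICATION AND ROUND BOUNDS

### A.1 Response structure

*Proof of Lemma 4.1.* Let $S=\operatorname{range}\sum_jH_j$. Each $H_j$ is symmetric with range in $S$, and $a_j\in\operatorname{range}H_j$. This bounds the rank of $\Lambda$.

The matrix $H^{-1/2}R(z)H^{-1/2}$ preserves $H^{-1/2}S$ and is the identity on its orthogonal complement. Its eigenvalues lie in $(0,1]$, and in $[1/\kappa,1]$ for the robust class. Since $H^{-1/2}a(z)\in H^{-1/2}S$, Cramer's rule on this space of dimension at most $r$ gives the remaining claims. □

*Proof of Lemma 4.2.* The vector $R(z)x-a(z)$ is a fixed linear function of $(1,z)\otimes(1,x)$. This function vanishes on all true features, and hence on $W$. Since $R(z)$ is invertible, membership in $W$ forces $x=t(z)$.

The identity $Ht(z)=\sum_jz_j(a_j+H_jt(z))$ makes $\phi(z)$ a fixed linear image of $\big(1,\ z\otimes(1,t(z))\big)$. These vectors span at most $1+Mq$ dimensions.

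If $\phi(z_0)\notin W$, take a linear functional $\psi$ that vanishes on $W$ but not at $\phi(z_0)$. Then $D(z)\psi(\phi(z))$ has degree at most $q$, is nonzero at $z_0$, and vanishes on certified masks. A nonzero function of degree at most $q$ on the cube is nonzero on at least a $2^{-q}$ fraction of it (O'Donnell, 2014, Lemma 3.5). □

### A.2 Upper bounds in Theorem 5.1

Initially $\dim W=1$, and requesting an uncertified mask increases this dimension. Hence $Mq$ sequential requests certify every mask.

Now consider a round with uncertified set $U$ and batch size $n_0$. Add one more independent uniform draw from $U$. Among these $n_0+1$ draws, consider those whose feature lies outside the span of $W$ and the other drawn features. Their features are independent modulo $W$, so there are at most $Mq$ of them. By exchangeability, the expected fraction of $U$ that stays uncertified is at most
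$$\frac{Mq}{n_0+1}\le2^{-(r+3)/k}.$$
After $k$ rounds, the expected uncertified fraction of the cube is at most $2^{-q}/4$. By Lemma 4.2 and Markov's inequality, this fraction is zero with probability at least $3/4$. □

### A.3 Record realization and deficient archives

Let $A\succeq0$ and $b\in\operatorname{range}A$. The records with feature matrix $A^{1/2}$ and label vector $(A^{1/2})^+b$ have curvature $A$, linear term $b$, and label energy $b^\top A^+b$. All our hard instances use such blocks, with $d=r$, $\lambda=1$, and $N=(M+1)r$.

**Lemma A.1 (Realization).** *Let $C_j\succeq0$ be $r\times r$ matrices with $\sum_jC_j\preceq I/4$, and let $w_j\in\operatorname{range}C_j$. There is an instance with $H=2I$, $\theta_0=0$, label energy at most $4\sum_jw_j^\top C_j^+w_j$, and*
$$t(z)=\Big(I-\sum_jz_jC_j\Big)^{-1}\sum_jz_jw_j .$$

*Proof.* Take $H_j=2C_j$ and $b_j=-2w_j$. Give the background curvature $I-\sum_jH_j\succeq I/2$ and linear term $2\sum_jw_j$. With $e=\sum_jw_j^\top C_j^+w_j$, the groups have label energy $2e$. Cauchy–Schwarz gives $\|\sum_jw_j\|^2\le e/4$, so the background has energy at most $2e$. □

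**Lemma A.2 (Deficient archives).** *Let a connected open set $\Omega$ parametrize instances with common public inputs, distinct response functions, and responses analytic in the parameter. Fix the processor's seed and a sequence of masks. Suppose the map from $\Omega$ to the responses at these masks has Jacobian rank below $\dim\Omega$ everywhere. Then the parameters on which the processor requests this sequence and recovers all targets form a null set.*

*Proof.* The map is injective on that set, because equal reports give equal outputs. By analyticity, its Jacobian has locally constant rank outside a null set. There the map is locally a coordinate projection, up to diffeomorphisms, with fibers of positive dimension. A Borel set meeting each fiber at most once is null by Fubini's theorem. □

There are finitely many mask sequences of length at most $n$, so the lemma applies to adaptive processors.

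### A.4 Lower bounds in Theorem 5.1

In each construction we draw the instance at random before acquisition. If the average success probability is below $3/4$, then so is the success probability on some fixed instance.

**Dimension count.** In Lemma A.1, take $C_i=I/(4M)$ and $w_i=e_i$ for $i\le r$. For $j>r$, take $w_j=0$ and draw $C_j$ uniformly subject to $0\prec C_j\prec I/(4M)$. Deleting groups $i$ and $j$ returns column $i$ of $\big((1-\frac1{4M})I-C_j\big)^{-1}$. Thus the responses determine all $(M-r)rq/2$ parameters. An archive contains at most $nr$ reported numbers, so Lemma A.2 forces $n\ge(M-r)q/2$ for any number of rounds. In particular, $n\ge1$.

**Gates with secret polarity.** Put $L=M-r$ and $K_i=e_{i-1}e_i^\top+e_ie_{i-1}^\top$. Draw bits $\pi_2,\dots,\pi_r$ and a vector $h\in(0,1/L)^L$ uniformly. For $2\le i\le r$ and $1\le j\le L$, set
$$H_1=e_1e_1^\top,\qquad H_i=(e_{i-1}+e_i)(e_{i-1}+e_i)^\top,\qquad H_{r+j}=h_je_re_r^\top .$$
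Let $b_1=-e_1$, and let all other $b_j$ vanish. Prescribe $H=10I+\sum_{i=2}^r\pi_iK_i$. Since $H\succeq8I$ and $\sum_jH_j\preceq6I$, the background curvature $H-I-\sum_jH_j$ is at least $I$. Give the background linear term $e_1$. Then $\theta_0=0$ and $a(z)=z_1e_1$.

The matrix $R(z)$ is tridiagonal, with entry $\pi_i-z_i$ at $(i-1,i)$. Its diagonal does not involve $\pi$, and only its last diagonal entry involves $h$. Call gate $i\ge2$ *closed* if $z_i=\pi_i$, and call $z$ *active* if no gate is closed.

- If the first closed gate is $i$, the system splits there. Then $t(z)$ depends only on $z$ and $\pi_2,\dots,\pi_i$.
- If $z$ is active, $t(z)$ depends on $h$ only through $\sum_jz_{r+j}h_j$. When also $z_1=1$, its last coordinate is $\pm1/\det R(z)$, which determines this sum.

For fixed $\pi$, different vectors $h$ therefore have different response functions. By Lemma A.2, success almost surely requires at least $L$ active requests.

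**Progress per round.** Condition on $h$ and the seed. Let $T_s$ be the length of the shortest prefix of $(\pi_2,\dots,\pi_r)$ containing the first closed gate of every request through round $s$. Put $T_0=0$, and put $T_s=r-1$ once a request has been active. This length is a stopping time for reading the bits in order, and the prefix determines the transcript. Given the prefix, the remaining bits are thus uniform.

A gain $G=T_s-T_{s-1}\ge l$ requires some request to pass the next $l-1$ unknown gates. This has conditional probability at most $n2^{1-l}$. Hence
$$\mathbb E\big[2^{G/2}\mid\text{past}\big]\le\int_0^\infty\min\{1,2n/x^2\}\,dx=\sqrt{8n}.$$
Let $A_s$ count the active requests in round $s$. Its conditional mean is at most $n2^{T_{s-1}-r+1}$. Jensen's inequality now gives
$$\mathbb E\sqrt{\textstyle\sum_sA_s}\ \le\ \sum_{s=1}^k\sqrt{2n}\,2^{-r/2}(8n)^{(s-1)/2}\ \le\ 2^{-r/2}(8n)^{k/2}.$$
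By Markov's inequality, success with probability $3/4$ requires $(8n)^k\ge\frac9{16}2^rL$. This yields $n\ge\frac1{16}(2^rL)^{1/k}$ and completes Theorem 5.1. □

## B PRECISION BOUNDS

The case $B=0$ is trivial, as are the lower bounds when $\eta=0$.

### B.1 The lower bound in Theorem 5.2

**Construction.** Take disjoint blocks $I_1,\dots,I_q\subseteq[M]$, each of size $M_0=\lfloor M/q\rfloor\ge M/(2q)$. Draw independent uniform signs $\varepsilon_j$ and define
$$\ell_i(z)=\frac1{M_0}\sum_{j\in I_i}\varepsilon_jz_j,\qquad \sigma^2=\frac{4q\log(16qn)}M,\qquad \tau=\frac1{12q},\qquad g=\tau\min\{B,\eta\sigma^{-m}\}.$$
Let $K_2,\dots,K_r$ be as in Appendix A.4, and put $K_1=0$ and $K_q=e_re_r^\top$. For $j\in I_i$, set
$$C_j=\frac\tau{M_0}(2I+\varepsilon_jK_i),\qquad w_j=\frac{g\,\varepsilon_j}{M_0}\,\mathbf 1_{\{i=1\}}\,e_1 .$$
Groups outside the blocks have $C_j=0$ and $w_j=0$. Then $\sum_jC_j\preceq3q\tau I=I/4$ and $4\sum_jw_j^\top C_j^+w_j\le4g^2/\tau\le B^2$. Lemma A.1 gives an instance in $\mathcal C_{M,r,2,B}$.

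**Truncated paths.** For $0\le i\le q$, replace the signs in all blocks after $I_i$ by zero. Let $t^{(i)}$ be the resulting response and $L^{(i)}$ the resulting matrix $I-\sum_jz_jC_j$. Thus $t^{(0)}=0$, $t^{(q)}=t$, and $\frac34I\preceq L^{(i)}\preceq I$.

For $1\le i\le r$, the vector $t^{(i)}$ is supported on the first $i$ coordinates. The cofactor formula for a tridiagonal matrix gives
$$t^{(i)}_i=g\,\tau^{i-1}\ell_1\cdots\ell_i/d_i,$$
where $d_i\in[(3/4)^i,1]$ is the leading $i\times i$ minor of $L^{(i)}$. Among the omitted matrices $K_{i+1},\dots,K_q$, only the first acts nontrivially on $t^{(i)}$. Subtracting the two linear systems therefore gives
$$t-t^{(i)}=\tau\,\ell_{i+1}\,t^{(i)}_i\,(L^{(q)})^{-1}e_{\min\{i+1,r\}}. \tag{B.1}$$
Together with $\|t\|\le\frac43g|\ell_1|$, this proves
$$\|t-t^{(i)}\|\le2g\,|\ell_1\cdots\ell_{i+1}|\qquad(0\le i\le r). \tag{B.2}$$

**An ideal experiment.** Answer every request in round $s$ by $t^{(s(m-1))}$. These indices never exceed $r$, because $m-1=\lfloor r/k\rfloor$.

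The requests of round $s$ depend only on the seed and the first $(s-1)(m-1)$ blocks. They are therefore independent of the next $m$ blocks. For each such request and block, Hoeffding's inequality gives
$$\Pr\{|\ell_i(z)|>\sigma\mid\text{past}\}\le2e^{-M_0\sigma^2/2}\le\frac1{8qn}.$$
There are at most $qn$ such pairs. So, with probability at least $7/8$, Eq. (B.2) puts every answer within $2g\sigma^m\le\eta$ of the truth.

The actual error rule reports the ideal answer when it is within $\eta$ of the truth, and the exact model otherwise. This rule is admissible. It reproduces the ideal transcript with probability at least $7/8$.

**A separated target.** In each block, delete the larger sign class, breaking ties in favor of the class containing the first index. The resulting mask has $|\ell_i|\ge1/2$ for all $i$. We have $e_r^\top(L^{(q)})^{-1}e_r\ge1$. By Eq. (B.1) with $i=r$, the last coordinate of $t-t^{(r)}$ at this mask has magnitude at least $g\tau^r2^{-q}$.

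Negating all signs in $I_q$ reverses the sign of this coordinate. It leaves the mask, $t^{(r)}$, and the ideal transcript unchanged. The ideal output thus has error at least $g\tau^r2^{-q}$ with probability at least $1/2$. The actual output does so with probability at least $3/8$, and hence so does the output on some fixed instance. Finally,
$$g\tau^r2^{-q}=(24q)^{-q}\min\{B,\eta\sigma^{-m}\},$$
which proves Eq. (3). □

### B.2 Layers and spanners

In this subsection and the next, $\Lambda$ is any linear map on $\mathbb R^M$ of rank at most $p$, where $p\ge1$. Write $T_j=\Lambda e_j$.

Every compact set of vectors contains a basis of its span with maximum volume. By Cramer's rule, each vector of the set has coefficients in $[-1,1]$ in this basis. Such a basis is a *barycentric spanner* (Awerbuch & Kleinberg, 2008).

**Lemma B.1 (Layers).** *There is a partition $E_1,E_2,\dots$ of $[M]$ into nonempty sets of size at most $p$ with the following property. If $j\in E_{l'}$ and $l\le l'$, then $T_j$ is a combination of $(T_i)_{i\in E_l}$ with coefficients in $[-1,1]$.*

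*Proof.* Repeatedly remove a barycentric spanner of the remaining columns. When only zero columns remain, use singletons. □

**Lemma B.2 (Spanner avoiding an unknown set).** *For each integer $h\ge0$, there is a list of at most $2p(h+1)$ vectors $v_i\in[-1,1]^M$ with the following property. Whenever $|Z|\le h$ and $u\in[-1,1]^M$ vanishes on $Z$, some $v=\sum_i\gamma_iv_i$ with $|\gamma_i|\le p(h+1)$ vanishes on $Z$ and satisfies $\Lambda v=\Lambda u$.*

*Proof.* Group the layers by their index modulo $h+1$, obtaining $h+1$ disjoint sets of coordinates. For each such set $S$, list at most $p$ vectors in $[-1,1]^S$ whose images form a barycentric spanner of $\Lambda[-1,1]^S$. Also list $e_j$ for every $j$ in the first $h$ layers.

Given $Z$, choose one of the sets $S$ that is disjoint from it. Represent the part of $u$ on the first $h$ layers by the listed unit vectors. For $l>h$, one of $E_{l-h},\dots,E_l$ lies in $S$. Use Lemma B.1 to express the columns of $E_l$ through that layer. Each column indexed by $S$ receives at most $p(h+1)$ contributions, each of magnitude at most one. The image of the rest of $u$ therefore lies in $p(h+1)\Lambda[-1,1]^S$, and the spanner for $S$ represents it. □

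### B.3 From Boolean masks to fractional points

Write $\|P\|_c$ for the norm in $L^2(\mu_c)$. Let $\mathcal P_\Lambda$ be the space of polynomials $F\circ\Lambda$ with $\deg F\le q$. These are polynomials on $\mathbb R^M$ and are not multilinearized.

**Lemma B.3 (Fractional evaluation).** *There is a set $Z\subseteq[M]$ with $|Z|\le pq$ such that, for all $P\in\mathcal P_\Lambda$, $c\in[\frac14,\frac34]^M$, and $\alpha\in\{0,1\}^Z$,*
$$|P(\alpha,c_{Z^c})|\le C_{p,q}\|P\|_c .$$

*Proof.* Let $Z$ be the union of the first $q-1$ layers. Constants below depend only on $p$ and $q$. The space $\mathcal P_\Lambda$ is closed under the partial derivatives $\partial_j$. Every linear relation among the $T_j$ also holds among the $\partial_j$ on this space.

*Derivatives are controlled by flips.* Fix a mask $z$ and a layer $E_l$ with $l\ge q$. Put $W_l=E_{l-q+1}\cup\dots\cup E_l$. Let $\omega_l(z)$ be the maximum of $|P(z')-P(z)|$ over masks $z'$ that agree with $z$ outside $W_l$. For $1\le s\le q$, define
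$$\beta_s=\max\big\{|\partial_{i_1}\cdots\partial_{i_s}P(z)|:\ i_1\in E_l,\ i_2\in E_{l-1},\ \dots,\ i_s\in E_{l-s+1}\big\}.$$
The mixed difference obtained by flipping the distinct coordinates $i_1,\dots,i_s$ has magnitude at most $2^s\omega_l(z)$. By Taylor's formula, it equals
$$(e^{\pm\partial_{i_1}}-1)\cdots(e^{\pm\partial_{i_s}}-1)P(z).$$
Its leading term is $\pm\partial_{i_1}\cdots\partial_{i_s}P(z)$. Every other term has some order $s'\in(s,q]$, and consists of these $s$ derivatives and $s'-s$ repetitions. By Lemma B.1, we can express the repetitions through the earlier layers $E_{l-s},\dots,E_{l-s'+1}$, using one layer for each. Hence
$$\beta_s\le2^s\omega_l(z)+C\sum_{s'>s}\beta_{s'} .$$
Descending induction on $s$ gives $|\partial_jP(z)|\le C\omega_l(z)$ for all $j\in E_l$.

*A gradient inequality.* Let $\Delta_iP$ be the change in $P$ when bit $i$ is flipped. Changing bits inside $W_l$ changes the probability of a mask by a bounded factor. Telescoping therefore gives $\|\omega_l\|_c^2\le C\sum_{i\in W_l}\|\Delta_iP\|_c^2$.

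Each coordinate lies in at most $q$ of the sets $W_l$. Also, the biased Fourier expansion of a function of degree at most $q$ gives $\sum_ic_i(1-c_i)\|\Delta_iP\|_c^2\le q\|P\|_c^2$. Thus
$$\sum_{j\notin Z}\|\partial_jP\|_c^2\le C\|P\|_c^2 .$$
Apply this inequality repeatedly within $\mathcal P_\Lambda$. It gives $\mathbb E_{\mu_c}\|\nabla^sP(z)\|_F^2\le C\|P\|_c^2$ for $0\le s\le q$, where derivatives are taken in the coordinates outside $Z$.

*Moving to the mean.* Let $\Pi$ be the orthogonal projector in $\mathbb R^{Z^c}$ onto the row space of the restriction of $\Lambda$. For $z\sim\mu_c$, put $\xi=\Pi(z-c)_{Z^c}$. Then $\mathbb E\|\xi\|^2\le p/4$. Hence the event $\{z_Z=\alpha,\ \|\xi\|^2\le p\}$ has probability at least $\frac34\,4^{-pq}$. On this event,
$$|P(\alpha,c_{Z^c})|=|P(z-\xi)|\le\sum_{s=0}^qp^{s/2}\|\nabla^sP(z)\|_F .$$
Averaging over the event proves the lemma. □

### B.4 Sampling around a center

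**Lemma B.4 (Local sampling).** *Let $\mathcal F$ be a linear space of polynomials of degree at most $q$, with $\dim\mathcal F\le q(M+1)$. Let $c\in[\frac38,\frac58]^M$ and $0<\rho\le\frac18$. Draw at least $C_q(M+\log(1/\delta))e^{10\rho^2M}$ independent masks $z^{(i)}$ from $\mu_c$. With probability at least $1-\delta$,*
$$\|P\|_{c'}\le2\max_i|P(z^{(i)})|\qquad\text{for all }P\in\mathcal F\text{ and }\|c'-c\|_\infty\le\rho .$$

*Proof.* Every bit value has probability at least $1/4$ under $\mu_{c'}$. Hypercontractivity gives $\mathbb E_{\mu_{c'}}P^4\le36^q\|P\|_{c'}^4$ (O'Donnell, 2014, Theorem 10.21). By the Paley–Zygmund inequality, one of the two sets $A=\{\pm P\ge\|P\|_{c'}/2\}$ has $\mu_{c'}(A)\ge36^{-q}/4$. Moreover,
$$\mathbb E_{\mu_c}\Big(\frac{d\mu_{c'}}{d\mu_c}\Big)^2=\prod_j\Big(1+\frac{(c'_j-c_j)^2}{c_j(1-c_j)}\Big)\le e^{5\rho^2M}.$$
Cauchy–Schwarz gives $\mu_c(A)\ge\epsilon:=36^{-2q}e^{-5\rho^2M}/16$.

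The superlevel sets of functions in $\mathcal F$ have VC dimension $v\le\dim\mathcal F+1$. By the $\epsilon$-net theorem (Blumer et al., 1989), $O\big(\epsilon^{-1}[v\log(1/\epsilon)+\log(1/\delta)]\big)$ samples hit all such sets of mass at least $\epsilon$, with probability at least $1-\delta$. Use $\log(1/\epsilon)\le1/\epsilon$ to finish. □

### B.5 The upper bound in Theorem 5.2

Rescale so that $\lambda=B=1$, and run the algorithm of Section 5.3. Since $k\le q$ and $km\le2q$, all implied constants depend only on $r$ and $\kappa$. Set
$$\rho=\frac18\sqrt{\frac{\log(n/M)}M}\le\frac18,\qquad E=\eta\rho^{-m}.$$
Every candidate has error at most $2$, so it suffices to prove error $O(E)$. We repeatedly use interpolation: a polynomial of degree $j$ in boundedly many variables has coefficients controlled by its values on a fixed product grid with $j+1$ points per axis.

**Residuals.** A star denotes the true instance. For a candidate $f$, define
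$$P_f=D_*R_f(t_*-t_f)=R_f(D_*t_*)-D_*a_f .$$
By Lemma 4.1, this is a vector polynomial of degree at most $q$ in $(\Lambda_*z,\Lambda_fz)$. Its norm is at most $2\kappa\eta$ at every mask requested before $f$ was selected.

Let $\mathcal F$ be spanned by the products of affine functions with $D_*$ and with the coordinates of $D_*t_*$. This space depends only on the true instance and has dimension at most $q(M+1)$. It contains $e^\top P_f$ for every unit vector $e$ and every $f$.

In each round, condition on the past and apply Lemma B.4 at every center. There are boundedly many centers, and $e^{10\rho^2M}\le(n/M)^{1/6}$. The batches are therefore large enough when $n\ge CM$, and with probability at least $3/4$ all the applications succeed. The rest of the proof is deterministic on this event.

Apply Lemma B.3 to the joint map $(\Lambda_*,\Lambda_{f_1},\dots,\Lambda_{f_k})$, whose rank is at most $(k+1)p$. It gives a set $Z$ with $|Z|\le h$. Fix $\alpha\in\{0,1\}^Z$ and put
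$$o=(\alpha,\tfrac12\mathbf 1_{Z^c}),\qquad \mathcal U=\{u\in\mathbb R^M:u_Z=0\}.$$
For $u\in\mathcal U$, let $t_{f,j}(u)$ be the homogeneous term of degree $j$ in the Taylor series of $t_f(o+u)$. It depends on $u$ only through $\Lambda_fu$. Comparing degrees in Eq. (1) gives
$$t_{f,j+1}(u)=K_f(u)\,t_{f,j}(u)\quad(j\ge1),\qquad K_f(u)=R_f(o)^{-1}\sum_iu_iH_{f,i}, \tag{B.3}$$
with $\|K_f(u)\|\le\kappa\|u\|_\infty$. Write $\delta_{f,j}=t_{*,j}-t_{f,j}$.

**Claim 1 (What a round measures).** *Let $f=f_{s'}$ with $s'\ge s$. Let $v\in\mathcal U$ be a combination, with $O(1)$ coefficients, of the list that defined the centers of round $s$. Let $w\in\mathcal U$ satisfy $\|w\|_\infty=O(1)$. For $l\le j\le km$, the coefficient of $y^l$ in $\delta_{f,j}(v+yw)$ has norm $O(\eta\rho^{-l})$.*

*Proof.* Let $\bar v_i$ be the listed vectors with their entries on $Z$ set to zero. Lemmas B.4 and B.3, applied to each $e^\top P_f$, give
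$$\Big\|P_f\Big(o+\sum_i\gamma_i\bar v_i+yw\Big)\Big\|=O(\eta)$$
for all $\gamma$ in the algorithm's grid and all $y$ with $\|yw\|_\infty\le\rho$. By interpolation, every coefficient of this polynomial in $(\gamma,y)$ with $y$-degree $l$ is $O(\eta\rho^{-l})$. Since $v_Z=0$, the vector $v$ is also a bounded combination of the $\bar v_i$. Hence the coefficient of $x^iy^l$ in $P_f(o+xv+yw)$ is $O(\eta\rho^{-l})$.

Now use $t_*-t_f=D_*^{-1}R_f^{-1}P_f$. On this plane, the Taylor coefficients of $R_f^{-1}$ through order $2q$ are $O(1)$, by the Neumann series. The polynomial $D_*$ lies in $[\kappa^{-r},1]$ on a square of constant size around $(x,y)=(0,0)$. So the coefficients of $D_*$ and $D_*^{-1}$ through order $2q$ are also $O(1)$.

Multiply the three series and use $\rho\le1$. The coefficient of $x^{j-l}y^l$ in $(t_*-t_f)(o+xv+yw)$ is then $O(\eta\rho^{-l})$. This is the coefficient in the claim. □

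**Claim 2 (Each round gains $m$ degrees).** *For $1\le s\le s'\le k$ and $0\le j\le sm$, we have $\|\delta_{f_{s'},j}(u)\|=O(E)$ for all $u\in\mathcal U$ with $\|u\|_\infty\le1$.*

*Proof.* For $s=1$, apply Claim 1 with $v=0$, $w=u$, and $l=j$.

Let $s\ge2$. Put $j_0=(s-1)m\ge1$, $g=f_{s-1}$, and $f=f_{s'}$. By induction, only the degrees $j_0<j\le j_0+m$ remain. The list for round $s$ was built from $\Lambda_g$. Lemma B.2 supplies a bounded combination $v\in\mathcal U$ of that list with $\Lambda_gv=\Lambda_gu$. Put $w=u-v$ and
$$\psi(y)=\delta_{f,j}(v+yw).$$
By Claim 1, the coefficients of $\psi$ of degree at most $m$ are $O(E)$.

For the higher coefficients, apply the induction hypothesis to both $f$ and $g$. By homogeneity, $t_{*,j_0}$ and $t_{f,j_0}$ are both within $O(E)$ of $t_{g,j_0}$ at $v+yw$, for $|y|\le1$. Since $\Lambda_gw=0$, we have $t_{g,j_0}(v+yw)=t_{g,j_0}(v)$. Equation (B.3) then gives
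$$\psi(y)=\big[K_*(v+yw)^{j-j_0}-K_f(v+yw)^{j-j_0}\big]\,t_{g,j_0}(v)+O(E)\qquad(|y|\le1).$$
The first term has degree at most $m$ in $y$. The remainder is a polynomial of degree at most $2q$ that is $O(E)$ on $[-1,1]$, so its coefficients are $O(E)$. Thus the coefficients of $\psi$ of degree above $m$ are $O(E)$ as well. It follows that $\delta_{f,j}(u)=\psi(1)=O(E)$. □

**From Taylor terms to all targets.** Take $f=f_k$, and let $z=o+u$ be a mask with $z_Z=\alpha$. Since $km\ge q$, Claim 2 bounds the coefficients of $(t_*-t_f)(o+xu)$ through order $q$ by $O(E)$. Along this line, $D_*R_f$ has $O(1)$ coefficients. The product $P_f(o+xu)$ has degree at most $q$, so all its coefficients are $O(E)$. Evaluating at $x=1$ gives
$$\|t_*(z)-t_f(z)\|\le\kappa^r\|P_f(z)\|=O(E).$$
The assignment $\alpha$ was arbitrary, so this covers every mask and proves Eq. (4). □

### B.6 Proof of Theorem 5.3

**Upper bound.** Rescale so that $\lambda=B=1$. Let $\phi_i$ be the true feature of the $i$-th request, so that $\|\phi_i\|^2\le5(M+1)$. Put
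$$G_i=\frac{\eta^2}{5(M+1)}I+\sum_{l\le i}\phi_l\phi_l^\top .$$
By Lemma 4.2, the features span at most $d_0=Mq+1$ dimensions. The matrix determinant lemma and the AM–GM inequality give
$$\prod_{i=1}^n\big(1+\phi_i^\top G_{i-1}^{-1}\phi_i\big)=\frac{\det G_n}{\det G_0}\le\Big(1+\frac{25(M+1)^2n}{d_0\eta^2}\Big)^{d_0}<2^n,$$
provided the constant in the definition of $n$ is large enough. Hence $\phi_i^\top G_{i-1}^{-1}\phi_i<1$ for some $i$.

Let $f$ be any candidate just before request $i$, and let $e$ be a unit vector. Write
$$e^\top\big(R_f(z)t_*(z)-a_f(z)\big)=\langle\psi,\phi(z)\rangle .$$
Equation (1) at singleton masks gives $\|a_{f,j}\|\le2\kappa$, so $\|\psi\|^2\le5\kappa^2(M+1)$. Also, $|\langle\psi,\phi_l\rangle|\le2\kappa\eta$ for $l<i$. Thus $\psi^\top G_{i-1}\psi\le4\kappa^2\eta^2n$, and Cauchy–Schwarz gives $|\langle\psi,\phi_i\rangle|\le2\kappa\eta\sqrt n$.

Since $R_f\succeq I$, every candidate is within $2\kappa\eta\sqrt n$ of the truth at request $i$. That request maximized the diameter. From then on, the diameter is at most $4\kappa\eta\sqrt n$ at every mask.

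**Lower bound.** Put $M_0=M-r+1$ and draw independent uniform signs $\varepsilon_j$. Let
$$u=\frac1{\sqrt{r-1}}\sum_{i<r}\varepsilon_ie_i,\qquad K=e_ru^\top+ue_r^\top,\qquad g=\min\Big\{\frac B6,\ \frac{\eta\sqrt{M_0(r-1)}}{2\log(32n)}\Big\}.$$
In Lemma A.1, take
$$C_i=\frac{e_ie_i^\top}8,\quad w_i=\frac{g\,e_i}{\sqrt{r-1}}\quad(i<r),\qquad C_j=\frac{I+\varepsilon_jK}{16M_0},\quad w_j=0\quad(j\ge r).$$
The matrices sum to at most $I/4$, and the label energy is at most $32g^2\le B^2$.

Let $t^\circ$ be the response with $K$ replaced by zero. It does not depend on the signs. Define
$$\ell=\frac1{M_0}\sum_{j\ge r}\varepsilon_jz_j,\qquad \ell'=\frac1{r-1}\sum_{i<r}\varepsilon_iz_i,\qquad \beta=\frac78-\frac1{16M_0}\sum_{j\ge r}z_j .$$
Subtracting the two linear systems gives
$$t-t^\circ=\frac{g\,\ell\ell'}{16\beta}\Big(I-\sum_jz_jC_j\Big)^{-1}e_r .$$
In the ideal experiment, answer every request by $t^\circ$. All requests are then independent of the signs. By Hoeffding's inequality, with probability at least $7/8$ they all satisfy
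$$\|t-t^\circ\|\le g|\ell\ell'|\le\frac{2g\log(32n)}{\sqrt{M_0(r-1)}}\le\eta .$$
Some mask has $|\ell|,|\ell'|\ge1/2$. There, the last coordinate of $t-t^\circ$ has magnitude at least $g/64$, and its sign reverses when $(\varepsilon_j)_{j\ge r}$ is negated. The coupling of Appendix B.1 now gives $\mathcal R_\infty(n,\eta)\ge g/64$. Since $M_0(r-1)\ge Mr/4$, the theorem follows. □

## C PROCESSOR CONVENTIONS

For fixed public parameters, there are finitely many ways to assign records to groups. For each assignment, the candidate datasets form a compact set that depends semialgebraically on the transcript. We select the lexicographically least candidate and break ties among spanners and masks in the same way. These selections have semialgebraic graphs by the Tarski–Seidenberg theorem, and so are Borel, as in Anonymous (2026, Appendix C). Certification is a linear feasibility test and is also Borel. A transcript with no candidate cannot arise from an admissible error rule. On such a transcript, the processor returns zero.
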